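# The least prediction churn compatible with a given asymptotic error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The churn of a learning rule is the expected number of times it changes the label of a test point as the sample grows. We show that every universally consistent rule, and even every rule asymptotically as accurate as the nearest neighbour classifier, has infinite churn on a generic noiseless problem. We then determine the price of a finite churn. Among rules whose asymptotic error is at most $c$ times the Bayes error, the infimum of the worst-case churn is exactly $\frac12+\frac{3c+1}{12c(c-1)}$. For an additive excess error $\epsilon$, it is asymptotic to $1/(12\epsilon)$. These values are approached by a rule that relabels a region only after confirming that its label frequency has passed one of two random thresholds.

## 1. Introduction

We consider binary classification with a sample that keeps growing. Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of a labelled test point $(X,Y)$, and let $g_n$ be the classifier that a learning rule produces from the first $n$ of them. Denote
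$$\eta(x)=P[Y=1\mid X=x],\qquad L_n=P[g_n(X)\ne Y],\qquad L^*=\mathbb E\min\{\eta(X),1-\eta(X)\}.$$
The rule is *universally consistent* if $L_n\to L^*$ under every distribution.

Two successive classifiers can have the same error and still disagree on most points. Their disagreement is known as *churn* (Milani Fard et al., 2016). A correct prediction that an update makes wrong is called a *negative flip* (Yan et al., 2021). We accumulate both over the life of the rule:
$$\mathrm{Ch}=\sum_{n\ge0}P[g_{n+1}(X)\ne g_n(X)],\qquad \mathrm{Neg}=\sum_{n\ge0}P[g_n(X)=Y\ne g_{n+1}(X)].$$

A related requirement is that the error should never grow. Answering a question of Devroye et al. (1996), Pestov (2022) constructed a universally consistent rule with $L_{n+1}\le L_n$, and Bousquet et al. (2022) showed how to make any rule monotone. A monotone average, however, allows one subgroup of the domain to lose what another gains. The accumulated losses of subgroups are measured by
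$$\mathrm{Rise}=\sum_{n\ge0}\sup_A\big(P[g_{n+1}(X)\ne Y,\,X\in A]-P[g_n(X)\ne Y,\,X\in A]\big).$$

Can a universally consistent rule keep these sums finite? If not, how small can they be for a given accuracy?

The guarantees known to us mostly concern a single update. Jiang et al. (2022) train a new model under a churn constraint, and Bhojanapalli et al. (2021) bound the disagreement of two models by the sum of their errors. Globus-Harris et al. (2022) accept only those updates that lower the error by an amount of order $\epsilon$, which bounds the number of updates, and hence the churn, by $O(1/\epsilon)$. In causal discovery, Kelly and Mayo-Wilson (2010) showed that a consistent method can be forced to reverse a conclusion any finite number of times. We know of no earlier lower bound on the accumulated churn of universally consistent classifiers.

We answer both questions. The table gives the infimum, over all rules with the stated guarantee, of the supremum of $\mathrm{Ch}$ over all distributions.

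| Guarantee | Least worst-case churn |
|---|---|
| $L_n\to L^*$ | $\infty$ |
| $\limsup L_n\le\mathbb E[2\eta(1-\eta)]$ | $\infty$ |
| $\limsup L_n\le cL^*$, where $c>1$ | $\frac12+\frac{3c+1}{12c(c-1)}$ |
| $\limsup L_n\le L^*+\epsilon$ | $\frac1{12\epsilon}+O(\epsilon^{-1/2})$ |
| $L_n\to L^*$ whenever $\min\{\eta,1-\eta\}\le\rho$, where $\rho<\frac12$ | $\frac1{2(1-2\rho)}$ |

If an entry is $C$, the corresponding value for both $\mathrm{Neg}$ and $\mathrm{Rise}$ is $C/2-1/4$. In the first two rows, all three sums are infinite on a single noiseless problem.

The bound in the second row is the asymptotic error of the nearest neighbour rule, which is at most $2L^*$ (Cover and Hart, 1967). Thus the factor two costs $19/24$ changes per point, while matching the nearest neighbour rule costs infinitely many.

A simple example shows the obstacle. Let $X$ be uniform on $[0,1]$ and $\eta\equiv\frac12+t$. By some time $n_1$, a consistent rule predicts $1$ nearly everywhere. Now set $\eta=1$ on a finely scattered set of measure about $4t$ and $\eta=\frac12-t$ elsewhere, preserving local averages. A sample of size $n_1$ cannot tell the difference, so the rule still predicts $1$ at that time. Later it has to switch to $0$ almost everywhere outside the scattered set. This can be repeated about $1/(4t)$ times, and the final problem can be made noiseless in the same undetectable way.

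To obtain sharp constants, the new values of $\eta$ have to respond to the rule. At each point we take them just far enough from $1/2$ for the current prediction to become unacceptable. A concave function of $\eta$ accounts for the changes that the rule still owes.

The optimal rule uses the same critical values. It draws two thresholds $a\le\frac12\le b$ at random. A region is relabelled $1$ when its label frequency is confirmed to exceed $b$, and $0$ when the frequency is confirmed to be below $a$. Every such change is paid for by a decrease in a weighted error.

Section 2 fixes the model. Sections 3 and 4 prepare the lower bounds, and Section 5 describes the rule. Section 6 proves an integral formula covering four rows of the table. Section 7 treats the infinite case, Section 8 treats the additive guarantee, and Section 9 contains some remarks.

## 2. Learning rules and error profiles

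The domain is an uncountable standard Borel space. Such a space is Borel isomorphic to $[0,1]$ (Kechris, 1995, Th. 15.6), so we take it to be $[0,1]$. A *problem* is a pair $(\mu,\eta)$, where $\mu$ is the law of $X$. It is *uniform* if $\mu$ is the Lebesgue measure, and *noiseless* if $\eta$ takes values in $\{0,1\}$. The norm $\|\cdot\|$ is that of $L^1(\mu)$, and $L(h)$ is the error of a classifier $h$.

A *learning rule* is a sequence of Borel maps $g_n$, $n\ge0$. Each takes a random seed, the first $n$ labelled points and a point $x$, and returns a label $g_n(x)$. The seed is drawn once, independently of the data and the test point. Put
$$q_n(x)=P[g_n(x)=1],\qquad \ell(q,p)=p(1-q)+(1-p)q,\qquad e_n=\ell(q_n,\eta).$$
Then $L_n=\int e_n\,d\mu$ and $\mathrm{Rise}=\sum_n\int(e_{n+1}-e_n)_+\,d\mu$. We also use the variation
$$\mathrm{Var}=\sum_{n\ge0}\|q_{n+1}-q_n\|.$$
A subscript $m$ on any of the four sums restricts it to $n<m$. Every change of label either corrects an error or creates one, so
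$$\mathrm{Var}_m\le\mathrm{Ch}_m,\qquad \mathrm{Rise}_m\le\mathrm{Neg}_m,\qquad 2\,\mathrm{Neg}_m=\mathrm{Ch}_m+L_m-L_0.\tag{1}$$
In a noiseless problem $|e_{n+1}-e_n|=|q_{n+1}-q_n|$, which gives
$$2\,\mathrm{Rise}_m=\mathrm{Var}_m+L_m-L_0.\tag{2}$$

Let $\psi^*(p)=\min\{p,1-p\}$. An *error profile* is a function $\psi\colon[0,1]\to[0,\infty]$ such that $\psi\ge\psi^*$, $\psi(p)=\psi(1-p)$, $\psi(1)=0$, and
$$\tau(p)=\frac{\psi(p)-\psi^*(p)}{2p-1}$$
is non-increasing on $(\frac12,1]$. One can read $\tau(p)$ as the tolerated probability of predicting the less likely label. A rule *attains* $\psi$ if, under every problem,
$$\limsup_n L_n\le\mathbb E\,\psi(\eta(X)).$$
Only the average error is constrained, so the rule is free to trade accuracy between points.

A *threshold function* is a non-decreasing map $b\colon[0,1]\to[\frac12,1]$. With it we associate
$$a(u)=1-b(1-u),\qquad J(b)=\int_{1/2}^1\frac{1-b(u)}{b(u)-a(u)}\,du,$$
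where the integrand is $\infty$ if $a(u)=b(u)=\frac12$. The threshold function of a profile $\psi$ is
$$b(u)=\inf\{p\in(\tfrac12,1]:\tau(p)<1-u\}\quad(u<1),\qquad b(1)=1,\tag{3}$$
and we write $J(\psi)=J(b)$. Here are the examples we need.

* **Universal consistency.** For $\psi=\psi^*$ we have $b=\frac12$ on $[0,1)$, and $J=\infty$.
* **Nearest neighbour error.** For $\psi(p)=2p(1-p)$ we have $\tau(p)=1-p$ and $b(u)=\max\{u,\frac12\}$. The integrand is $(1-u)/(u-\frac12)$, so $J=\infty$.
* **Bounded noise.** Let $\psi=\infty$ on $(\rho,1-\rho)$ and $\psi=\psi^*$ elsewhere. Then $b=1-\rho$ on $[0,1)$, and $J=\rho/(2-4\rho)$.
* **A multiple of the Bayes error.** Let $\psi=(1+\delta)\psi^*$ with $\delta>0$. Then
$$b(u)=\frac{1-u+\delta}{2-2u+\delta},\qquad a(u)=\frac u{2u+\delta},\qquad \frac{1-b}{b-a}=\frac{(1-u)(2u+\delta)}{\delta(1+\delta)}.\tag{4}$$
With $c=1+\delta$, integration gives $J=(3c+1)/(24c(c-1))$.

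## 3. The cost of changing a label at one point

Let $b$ be a threshold function. Where $a(u)<b(u)$, define the weights
$$w_1=1+\frac{2(1-b)}{b-a},\qquad w_0=1+\frac{2a}{b-a}.$$
They satisfy $w_0(u)=w_1(1-u)$, $w_0+w_1=2/(b-a)$, and
$$pw_1-(1-p)w_0=\frac{2p-a-b}{b-a}.\tag{5}$$
Suppose that missing the label $y$ costs $w_y$ and changing the prediction costs $1$. By (5), a change from $0$ to $1$ pays for itself exactly when $p\ge b$, and the opposite change exactly when $p\le a$. If $a<b$ almost everywhere, then also
$$\int_0^{1/2}w_0\,du=\int_{1/2}^1w_1\,du=\tfrac12+2J(b).\tag{6}$$

Put
$$v_0=\min\{pw_1,\;1+(1-p)w_0\},\qquad v_1=\min\{(1-p)w_0,\;1+pw_1\},$$
$$V(q,p)=\int_0^qv_1(u,p)\,du+\int_q^1v_0(u,p)\,du.$$
The use of such a function follows Burkholder's (1984) method for sharp martingale inequalities. For a single pair of thresholds, the underlying extremal problem is the classical one of counting martingale crossings (Dubins, 1962).

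**Lemma 1.** *Suppose $b-a\ge\gamma>0$ on $[0,1]$. Then:*

1. *$|V(q,p)-V(q',p)|\le|q-q'|$;*
2. *$V(q,\cdot)$ is affine on $[a(q),b(q)]$, with slope at most $2/\gamma$ in absolute value;*
3. *$(1+4J(b))\,\psi^*(p)\le V(q,p)\le(2/\gamma)\,\ell(q,p)$.*

*Proof.* The first claim follows from $|v_0-v_1|\le1$.

By (5), $v_0=pw_1$ for $p\le b(u)$, and $v_1=(1-p)w_0$ for $p\ge a(u)$. Since $a$ and $b$ are non-decreasing, for $p\in[a(q),b(q)]$ we get
$$V(q,p)=(1-p)\int_0^qw_0\,du+p\int_q^1w_1\,du.$$
For other $p$, the right-hand side is an upper bound. As $w_0,w_1\le2/\gamma$, this proves the second claim and the upper bound in the third.

The difference $w_0-w_1$ has the sign of $b(u)-b(1-u)$. Hence $V(q,\frac12)$ is smallest at $q=\frac12$, where it equals $\frac12+2J(b)$ by (6). Finally, $V(q,\cdot)$ is concave and non-negative, so $V(q,p)\ge2\psi^*(p)V(q,\frac12)$. ∎

## 4. Refining the regression function

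In this section a rule is fixed and all problems are uniform. A problem is then a Borel function $\eta\colon[0,1]\to[0,1]$, and we display the dependence on $\eta$ where needed. We give the set of these functions the weak topology of $L^2$, which is metrizable once functions equal almost everywhere are identified.

The first two lemmas express the familiar fact that a sample of fixed size does not see fine structure (cf. Devroye et al., 1996, Ch. 7).

**Lemma 2.** *If $\eta_i\to\eta$ weakly, then $\|q_n^{\eta_i}-q_n^\eta\|\to0$ for each $n$. In particular, $\mathrm{Var}_m$ is weakly continuous.*

*Proof.* For fixed $x$, the number $q_n^\eta(x)$ is a sum over $y\in\{0,1\}^n$ of integrals of bounded functions, independent of $\eta$, against
$$\prod_{j=1}^n\eta(x_j)^{y_j}(1-\eta(x_j))^{1-y_j}.$$
These products are uniformly bounded. Along the sequence $(\eta_i)$, their integrals against test functions of the form $\prod_jf_j(x_j)$ converge, and such functions span a dense subspace of $L^2([0,1]^n)$. Thus $q_n^{\eta_i}(x)\to q_n^\eta(x)$ for every $x$, and dominated convergence applies. ∎

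**Lemma 3.** *Let $0\le\eta^-\le\eta\le\eta^+\le1$ be Borel functions. There is a sequence $\eta_i\to\eta$, converging weakly, with $\eta_i(x)\in\{\eta^-(x),\eta^+(x)\}$ for all $x$.*

*Proof.* Write $\eta=\eta^-+s(\eta^+-\eta^-)$, where $s$ is Borel and $0\le s\le1$. Let $\chi_i$ be the indicator of the set of $x$ for which the fractional part of $ix$ is less than $s(x)$.

We claim that $\chi_i\to s$ weakly. For constant $s$, this is checked on indicators of intervals. The case of simple $s$ follows by restricting to its level sets. A general $s$ lies between two uniformly close simple functions, and it suffices to test against non-negative functions.

Now take $\eta_i=\eta^-+\chi_i(\eta^+-\eta^-)$. ∎

Given an interval $I$ and a threshold function as in Lemma 1, define the *score*
$$S_n(\eta)=\mathrm{Var}_n(\eta)+\int_IV(q_n^\eta,\eta)\,dx.$$

**Lemma 4.** *Let $O$ be a weakly open set containing $\eta$. Let $n\ge0$, $\xi>0$ and $q=q_n^\eta$. There is $\eta'\in O$, equal to $\eta$ outside $I$, such that:*

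1. *$\eta'(x)\notin(a(q(x)),b(q(x)))$ for all $x\in I$;*
2. *$\int_I\ell(q,\eta')\,dx\le\int_I\ell(q,\eta)\,dx+\xi$;*
3. *$S_m(\eta')\ge S_n(\eta)-\xi$ for all $m\ge n$.*

*Proof.* Apply Lemma 3 with $\eta^-=a(q)$ and $\eta^+=b(q)$ at the points of $I$ where $a(q)<\eta<b(q)$, and with $\eta^\pm=\eta$ elsewhere. Every $\eta_i$ satisfies the first claim.

Both $\ell(q,\eta_i)-\ell(q,\eta)$ and, by Lemma 1(2), $V(q,\eta_i)-V(q,\eta)$ are products of $\eta_i-\eta$ with a fixed bounded function. Their integrals therefore tend to zero. Together with Lemmas 1(1) and 2, this gives $S_n(\eta_i)\to S_n(\eta)$.

By Lemma 1(1), $S_m(\eta_i)$ is non-decreasing in $m$. So we can take $\eta'=\eta_i$ with $i$ large. ∎

The next lemma is the main step of the lower bounds. It converts each unit of Bayes error into $1+4J(\psi)$ units of variation.

**Lemma 5.** *Let $\psi$ be a profile, $I$ an interval, and $\eta$ a problem with $\int_I\psi^*(\eta)\,dx>0$. Suppose that every $\eta'$ equal to $\eta$ outside $I$ satisfies*
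$$\limsup_m\int_Ie_m^{\eta'}\,dx\le\int_I\psi(\eta')\,dx.\tag{7}$$
*Let $O$ be a weakly open set containing $\eta$, let $n\ge0$, and let*
$$M<(1+4J(\psi))\int_I\psi^*(\eta)\,dx.$$
*Then there are $m\ge n$ and $\eta'\in O$, noiseless on $I$ and equal to $\eta$ outside $I$, with $\mathrm{Var}_m(\eta')>\mathrm{Var}_n(\eta)+M$.*

*Proof.* Let $b$ be given by (3). For $0<\theta<\frac12$, consider the threshold function
$$b_\theta(u)=\min\{1,\;b(\min\{u+\theta,1\})+\theta\}.$$
It satisfies $b_\theta-a_\theta\ge2\theta$, and $b_\theta\to b$ almost everywhere as $\theta\to0$. By Fatou's lemma, we can fix $\theta$ so that
$$M<(1+4J(b_\theta))\int_I\psi^*(\eta)\,dx.$$
Form $V$ and the score using $b_\theta$. By Lemma 1(3), there is $\xi>0$ with
$$S_n(\eta)-2\xi>\mathrm{Var}_n(\eta)+M.$$

We claim that
$$\psi(p)\le(1-2\theta^2)\,\ell(q,p)\quad\text{whenever }p\notin(a_\theta(q),b_\theta(q)).\tag{8}$$
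By the symmetry $(q,p)\mapsto(1-q,1-p)$, we may assume $p\ge b_\theta(q)$. The case $p=1$ is trivial. Otherwise $q+\theta<1$ and $p\ge b(q+\theta)+\theta$. Hence $\tau(p)<1-q-\theta$ and $2p-1\ge2\theta$, so that
$$\ell(q,p)-\psi(p)=(2p-1)(1-q-\tau(p))\ge2\theta^2\ge2\theta^2\ell(q,p).$$

Start with $(\eta_0,n_0)=(\eta,n)$, and denote $E_j=\int_Ie_{n_j}^{\eta_j}\,dx$. Obtain $\eta_{j+1}\in O$ from $(\eta_j,n_j)$ by Lemma 4, with $\xi2^{-j}$ in place of $\xi$. By (7), (8) and Lemma 4(1,2), we can choose $n_{j+1}>n_j$ so that
$$E_{j+1}\le\int_I\psi(\eta_{j+1})\,dx+\xi2^{-j}\le(1-2\theta^2)E_j+2\xi2^{-j}.$$
Consequently $E_j\to0$.

By Lemmas 1(3) and 4(3),
$$\mathrm{Var}_{n_j}(\eta_j)\ge S_{n_j}(\eta_j)-E_j/\theta\ge S_n(\eta)-2\xi-E_j/\theta.$$
For large $j$, this exceeds $\mathrm{Var}_n(\eta)+M$. Fix such a $j$ and put $m=n_j$. By Lemma 3, $\eta_j$ is a weak limit of functions that are noiseless on $I$ and unchanged outside $I$. Lemma 2 shows that one of them will do. ∎

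## 5. The learning rule

Fix a threshold function $b$ and a parameter $0<\beta\le\frac12$. Fix also any regression estimate $\hat\eta$ such that $\mathbb E\|\hat\eta-\eta\|\to0$ under every problem as the sample grows. A histogram estimate is one example (Györfi et al., 2002, Th. 4.2). Choose an integer $N$ with $e^{-2N\beta^2}\le\beta/24$, and put
$$t_k=\beta\sqrt{k2^{-k}}\le\beta.$$

The rule proceeds in steps, and $g_n$ is the last classifier $h_k$ completed using the first $n$ points. Making a modification depend on a test of the label frequency in a fresh block is a device of Pestov (2022). A similar acceptance test appears in Globus-Harris et al. (2022).

```
draw U uniformly from [0,1]
h_0 ← the constant classifier 1 if U < 1/2, and 0 otherwise
for k = 1, 2, ... do
    h  ← h_{k−1}
    a  ← a(U);                    b  ← b(U)
    a' ← 1/2 + (1−β)(a − 1/2);    b' ← 1/2 + (1−β)(b − 1/2)
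    η̂_k ← the regression estimate from all the data read so far
    C+ ← {h = 0, η̂_k > b'};       C− ← {h = 1, η̂_k < a'}
    read a fresh block of 2^k N labelled points
    if the block mean of (Y − b')·1[X ∈ C+] is ≥ t_k, set h ← 1 on C+
    if the block mean of (a' − Y)·1[X ∈ C−] is ≥ t_k, set h ← 0 on C−
    h_k ← h
end for
```

Call step $k$ *accurate* if each block mean computed in it is within $t_k$ of its expectation given the past. There are two such means, or three in the variant of Section 8. Each averages variables lying in an interval of length one. By Hoeffding's inequality, step $k$ is inaccurate with probability at most $6e^{-2N\beta^2k}\le\beta4^{-k}$, conditionally on $U$.

Let $K$ be the last inaccurate step, with $K=0$ if there is none. Then
$$P[K>0\mid U]\le\mathbb E[K\mid U]\le\beta.\tag{9}$$

**Lemma 6.** *Suppose step $k$ is accurate.*

1. *If $C_+$ is relabelled, then $\int_{C_+}(\eta-b')\,d\mu\ge0$. If $C_-$ is relabelled, then $\int_{C_-}(a'-\eta)\,d\mu\ge0$.*
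2. *We have*
$$L(h_k)\le L^*+\int_{\{a<\eta<b\}}|2\eta-1|\,d\mu+\frac2\beta\big(\|\hat\eta_k-\eta\|+4t_k\big).$$

*Proof.* The first claim is immediate from the tests.

If $h_k(x)=0$, then either $\hat\eta_k(x)\le b'$, or $x\in C_+$ and $C_+$ was not relabelled. In the first case $(\eta-b')_+\le|\hat\eta_k-\eta|$ at $x$. In the second case $\int_{C_+}(\eta-b')\,d\mu\le2t_k$, and on $C_+$ we have
$$(\eta-b')_+\le\eta-b'+|\hat\eta_k-\eta|.$$
Arguing symmetrically on $\{h_k=1\}$, we obtain
$$\int_{\{h_k=0\}}(\eta-b')_+\,d\mu+\int_{\{h_k=1\}}(a'-\eta)_+\,d\mu\le\|\hat\eta_k-\eta\|+4t_k.$$

The excess $L(h_k)-L^*$ is the integral of $|2\eta-1|$ over the set where $h_k$ predicts the less likely label. Where $\eta\ge b$, we have $2\eta-1\le(2/\beta)(\eta-b')$. Where $\eta\le a$, we have $1-2\eta\le(2/\beta)(a'-\eta)$. The second claim follows. ∎

## 6. Optimality of the churn

**Theorem 7.** *Let $\psi$ be an error profile. Taking infima over all rules attaining $\psi$ and suprema over all problems, we have*
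$$\inf\sup\mathrm{Ch}=\tfrac12+2J(\psi),\qquad \inf\sup\mathrm{Neg}=\inf\sup\mathrm{Rise}=J(\psi).$$
*The values are the same if the suprema are restricted to uniform noiseless problems.*

*Proof. Lower bounds.* Let a rule attain $\psi$, and let $M<\frac12+2J(\psi)$. Apply Lemma 5 with $I=[0,1]$, $\eta\equiv\frac12$ and $n=0$. It gives a uniform noiseless problem with $\mathrm{Var}>M$.

The function $q_0$ does not depend on the problem. Hence $L_0$ is weakly continuous, and by the choice of $O$ we can keep it arbitrarily close to $\frac12$. All three lower bounds now follow from (1) and (2).

*Upper bounds.* Assume $J(\psi)<\infty$, and run the rule of Section 5 with the threshold function (3).

We first check that the rule attains $\psi$. For $p>\frac12$, the inequality $b(u)>p$ implies $\tau(p)\ge1-u$. Thus $P[a(U)<p<b(U)]\le\tau(p)$, and a symmetric bound holds for $p<\frac12$. Lemma 6(2) yields
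$$\mathbb EL(h_k)\le\mathbb E\psi(\eta(X))+\frac2\beta\,\mathbb E\|\hat\eta_k-\eta\|+8\sqrt{k2^{-k}}+4^{-k},\tag{10}$$
and the last three terms tend to zero.

For the churn, note that $(1-b)+(b-a)\ge\frac12$ and that $b-a$ is symmetric about $u=\frac12$. So $J(\psi)<\infty$ implies that $1/(b-a)$ is integrable on $[0,1]$. As a function of $u$, $b'$ is a threshold function with $b'-a'=(1-\beta)(b-a)$. By dominated convergence, $J(b')\to J(\psi)$ as $\beta\to0$.

Let $w_0,w_1$ be the weights of $b'$ at $U$, and define the weighted error
$$\Phi(h)=w_1\int_{\{h=0\}}\eta\,d\mu+w_0\int_{\{h=1\}}(1-\eta)\,d\mu.$$
Then $L(h)\le\Phi(h)\le2/(b'-a')$. By (5) and Lemma 6(1), every accurate step satisfies
$$\mu\{h_k\ne h_{k-1}\}\le\Phi(h_{k-1})-\Phi(h_k).$$
Therefore the quantity $\sum_{j\le k}\mu\{h_j\ne h_{j-1}\}+L(h_k)$ is at most $\Phi(h_0)$ if $K=0$, and at most $K+2/(b'-a')$ in any case.

By (6), $\mathbb E\Phi(h_0)=\frac12+2J(b')$ under every problem. Using (9), we get for all $m$
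$$\mathrm{Ch}_m+L_m\le\tfrac12+2J(b')+\beta\Big(1+4\int_0^1\frac{du}{b-a}\Big).$$
The right-hand side does not depend on the problem, and it tends to $\frac12+2J(\psi)$ as $\beta\to0$. Since $L_0=\frac12$, the bounds for $\mathrm{Neg}$ and $\mathrm{Rise}$ follow from (1). ∎

## 7. Universal consistency

When $J(\psi)=\infty$, Theorem 7 says that the churn is unbounded. In fact it is infinite on a typical noiseless problem.

Identify uniform noiseless problems with Borel subsets of $[0,1]$ modulo null sets. They form a complete metric space under the $L^1$ distance. A property is *generic* if it holds on a dense $G_\delta$ subset of this space.

A *soft margin condition* is a requirement of the form
$$\mu\{|2\eta-1|\le s\}\le F(s)\quad\text{for all }0<s<1,$$
where $F$ is strictly positive and non-decreasing. Tsybakov's condition, $F(s)=Cs^\alpha$, is an example.

**Theorem 8.** *Suppose that a rule either attains a profile with $J(\psi)=\infty$, or is consistent under all problems satisfying one fixed soft margin condition. Then*
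$$\mathrm{Ch}=\mathrm{Neg}=\mathrm{Rise}=\infty$$
*on a generic uniform noiseless problem. In particular, this holds for every universally consistent rule.*

*Proof.* By (1) and (2), it suffices to show that $\mathrm{Var}=\infty$ generically. By Lemma 2, the sets $\{\mathrm{Var}>M\}$ are open. By Baire's theorem, it remains to show that they are dense. Fix a Borel set $A$ and an arbitrarily short interval $I$. We will achieve $\mathrm{Var}>M$ by changing $A$ inside $I$ only.

In the first case, let $\eta=\frac12$ on $I$ and $\eta=1_A$ elsewhere. Condition (7) holds because $\psi(0)=\psi(1)=0$, and Lemma 5 gives the result.

In the second case, assume $|I|\le F(\frac12)$. Let $\eta=\frac34$ on $I$ and $\eta=1_A$ elsewhere. Take $0<\gamma<\frac12$, and let $\psi$ be the bounded noise profile with $1-2\rho=\gamma$, so that $1+4J(\psi)=1/\gamma$. Cut $I$ into finitely many intervals $I'$ of length at most $F(\gamma)$. We apply Lemma 5 to each of them in turn, starting from the problem and the time produced by the previous application.

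To verify (7), let $\eta'$ differ from the current problem only on $I'$, and assume $\int_{I'}\psi(\eta')\,dx<\infty$. The measure of $\{|2\eta'-1|\le s\}$ is zero for $s<\gamma$, at most $|I'|$ for $s<\frac12$, and at most $|I|$ for $s<1$. So $\eta'$ satisfies the margin condition, and the rule is consistent under it. Since $e_m^{\eta'}\ge\psi^*(\eta')$ everywhere, (7) follows.

Each application makes the problem noiseless on $I'$ and adds at least $|I'|/(5\gamma)$ to the variation. The total is at least $|I|/(5\gamma)$, which exceeds $M$ for small $\gamma$. ∎

If noise is allowed, most predictions may never settle. The following construction is akin to the indefinitely oscillating martingales of Leike and Hutter (2014).

**Proposition 9.** *For every universally consistent rule and every $0<\xi<1$, there is a uniform problem under which the sequence $g_n(X)$ changes infinitely often with probability at least $1-\xi$.*

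*Proof.* Let $s_j=\xi2^{-j}/6$ and $p_j=\frac12+(-1)^js_j$. Let $y_j$ be $1$ for even $j$ and $0$ for odd $j$. We construct decreasing sets $A_j$ and problems $\eta_j$ that equal $p_j$ on $A_j$ and are noiseless elsewhere, starting with $A_0=[0,1]$.

By consistency, we can choose $n_j$, larger than its predecessors, with
$$\int_{A_j}|q_{n_j}^{\eta_j}-y_j|\,dx\le2^{-j}.$$
Use Lemma 3 to replace the value $p_j$ on $A_j$ by the two values $p_{j+1}$ and $y_j$, and let $A_{j+1}$ be the set carrying $p_{j+1}$. Along the approximating sequence, the measure of $A_j\setminus A_{j+1}$ tends to
$$|A_j|\,\frac{s_j+s_{j+1}}{1/2+s_{j+1}}<3s_j.$$
By Lemma 2, we can thus choose $\eta_{j+1}$ so that $|A_j\setminus A_{j+1}|\le3s_j$ and $\|q_{n_i}^{\eta_{j+1}}-q_{n_i}^{\eta_j}\|\le2^{-j}$ for all $i\le j$.

The set $A=\bigcap_jA_j$ has measure at least $1-\xi$, and the functions $\eta_j$ converge pointwise to some $\eta$. By Lemma 2,
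$$\int_A|q_{n_j}^\eta-y_j|\,dx\le3\cdot2^{-j}.$$
The Borel–Cantelli lemma shows that, almost surely on $\{X\in A\}$, we have $g_{n_j}(X)=y_j$ for all large $j$. ∎

## 8. Additive excess error

The guarantee $L^*+\epsilon$ is not given by a profile, because it tolerates errors on noiseless problems. We treat it as a multiplicative guarantee whose factor changes as the error falls.

**Theorem 10.** *Let $0<\epsilon\le\frac14$. Over the rules satisfying $\limsup L_n\le L^*+\epsilon$ under every problem,*
$$\inf\sup\mathrm{Ch}=\frac1{12\epsilon}+O(\epsilon^{-1/2}).$$
*The corresponding value for both $\mathrm{Neg}$ and $\mathrm{Rise}$ is $1/(24\epsilon)+O(\epsilon^{-1/2})$. The lower bounds hold on uniform noiseless problems.*

*Proof.* By (1) and (2), it suffices to bound $\mathrm{Var}$ from below on a uniform noiseless problem, and $\mathrm{Ch}$ from above on all problems.

*Lower bound.* We need two facts about the threshold function (4), for which $b-a\ge\delta/(2+\delta)$. First, direct substitution gives
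$$\ell(q,p)\ge(1+\delta)\psi^*(p)\quad\text{for }p\notin(a(q),b(q)).\tag{11}$$
Second, with $\bar w=4u(1-u)/\delta$,
$$w_1-\bar w=1+\frac{2(1-u)(1-2u)}{1+\delta}\in[0,3],$$
and by symmetry $w_0-\bar w\in[0,3]$. Hence $v_0$ and $v_1$ lie between $\bar w\psi^*(p)$ and $\bar w\psi^*(p)+\frac52$. Integrating in $u$,
$$\frac2{3\delta}\psi^*(p)\le V(q,p)\le\frac2{3\delta}\psi^*(p)+\frac52.\tag{12}$$

Let $r=\lceil\epsilon^{-1/2}\rceil$. Starting from $\eta\equiv\frac12$ and $n=0$, we run stages $i=r-1,\ldots,1$. Stage $i$ uses (4) with $\delta=2(r+1)\epsilon/i$, and consists of rounds.

A round replaces $(\eta,n)$ by $(\eta',n')$. Here $\eta'$ comes from Lemma 4 with $I=[0,1]$, and $n'>n$ is chosen so that $L_{n'}(\eta')\le L^*(\eta')+\epsilon+\xi$. The numbers $\xi$ used in successive rounds are at most $\epsilon/(4r)$ and have sum at most $\frac12$. The stage ends with the first round in which $L^*(\eta')\le i/(2r)$.

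In every earlier round, Lemma 4 and (11) give
$$L_n(\eta)+\xi\ge(1+\delta)L^*(\eta')\ge L^*(\eta')+\epsilon+\epsilon/r.$$
So the error falls by at least $\epsilon/(2r)$ in each such round, and the stage is finite.

Let $\lambda_i\le i/(2r)$ be the Bayes error at the end of stage $i$, and put $\lambda_r=\frac12$. By Lemma 4(3) and (12), stage $i$ increases the variation by at least
$$\frac{i(\lambda_{i+1}-\lambda_i)}{3(r+1)\epsilon}-3.$$
Summation by parts gives
$$\sum_{i=1}^{r-1}i(\lambda_{i+1}-\lambda_i)=\sum_{i=1}^{r-1}\big(\tfrac12-\lambda_i\big)\ge\frac{r-1}4.$$
At the final time $m$, we therefore have
$$\mathrm{Var}_m\ge\frac{r-1}{12(r+1)\epsilon}-3r=\frac1{12\epsilon}-O(\epsilon^{-1/2}).$$
By Lemmas 2 and 3, the problem can be made noiseless at an arbitrarily small loss.

*Upper bound.* Take $\beta=\sqrt\epsilon$, and modify the rule of Section 5 in two ways.

* Step 1 outputs the constant classifier given by the majority label of its block. If the step is accurate, then $L(h_1)\le\frac12+\beta$.
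* Each step $k\ge2$ begins by reading an extra block of $2^kN$ points. Let $\Lambda_k$ be $\beta$ plus the empirical error of $h_{k-1}$ on this block. The step then uses the thresholds (4) at $U$, with $\delta=\delta_k=\epsilon/\Lambda_k$.

In an accurate step $k\ge2$,
$$\max\{L^*,\beta\}\le\Lambda_k\le L(h_{k-1})+2\beta.$$
In particular, $\delta_k\le\delta^*=\epsilon/\max\{L^*,\beta\}$. The interval $(a(U),b(U))$ grows with $\delta$. So Lemma 6(2) gives, exactly as in (10),
$$\limsup L_n\le(1+\delta^*)L^*\le L^*+\epsilon.$$

To bound the churn, fix $U=u$ and the data, and consider the steps $k>k_0=\max\{K,1\}$. Let $m_k^+$ and $m_k^-$ be the measures of the sets relabelled $1$ and $0$ at step $k$. By Lemma 6(1), the decrease of the error $\Delta_k=L(h_{k-1})-L(h_k)$ satisfies
$$\Delta_k\ge(1-\beta)\,\delta_k\Big(\frac{m_k^+}{2-2u+\delta_k}+\frac{m_k^-}{2u+\delta_k}\Big)\ge0.$$
Put $z_k=2um_k^++2(1-u)m_k^-$. Then $z_k\le2$, and
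$$z_k\le\frac{\Delta_k}{1-\beta}\Big(\frac{4u(1-u)\Lambda_k}\epsilon+2\Big).$$
Moreover, $m_k^++m_k^-=z_k+(1-2u)(m_k^+-m_k^-)$. The differences $m_k^+-m_k^-$ are the increments of $\mu\{h_k=1\}$, so their partial sums lie in $[-1,1]$.

At most $1/\beta$ steps have $\Delta_k>\beta$. In the other steps, $\Lambda_k\le L(h_k)+3\beta$. Since the errors are non-increasing, $\sum_k\Delta_kL(h_k)\le L(h_{k_0})^2/2$. Altogether,
$$\sum_{k>k_0}(m_k^++m_k^-)\le1+\frac2\beta+\frac1{1-\beta}\Big(2+\frac{4u(1-u)}\epsilon\Big(\frac{L(h_{k_0})^2}2+3\beta\Big)\Big).$$

The first $k_0$ steps contribute at most $K+1$. By (9),
$$\mathbb E[L(h_{k_0})^2\mid U]\le(\tfrac12+\beta)^2+\beta.$$
Since $\int_0^14u(1-u)\,du=\frac23$, we conclude that
$$\mathrm{Ch}\le\frac23\cdot\frac1{8\epsilon}+O\Big(\frac\beta\epsilon+\frac1\beta\Big)=\frac1{12\epsilon}+O(\epsilon^{-1/2}).\qquad∎$$

## 9. Concluding remarks

Inequality (10) is a finite-sample guarantee. For fixed $\beta$, the error after $n$ points exceeds the target by at most a constant times $\mathbb E\|\hat\eta-\eta\|+\sqrt{(\log n)/n}$, where $\hat\eta$ is trained on a constant fraction of the sample. The lower bounds, on the other hand, do not say how soon the changes occur. They cannot do so under our hypotheses, since a rule may be arbitrarily slow.

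The lower bounds on churn remain valid with more than two labels. On a binary problem, replacing every additional predicted label by $0$ increases neither the error nor the churn. We have not determined the exact multiclass constants. Nor have we determined whether the binary constants can be approached without the random number $U$.
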